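\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\C}{\mathcal{C}}
\newcommand{\hC}{\widehat{\mathcal{C}}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\title{The Optimal Sample Complexity of Learning with the Confusion Matrix Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Machart and Ralaivola proposed to judge a multiclass classifier by the operator norm of its confusion matrix, and asked for algorithms that control this norm. We determine the sample complexity of this learning problem. With $Q\ge16$ classes of equal size and $e^d$ hypotheses, $d\ge\sqrt Q$, the number of examples needed to come within a small $\eps$ of the best hypothesis is, up to universal constants,
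\[
\frac{d}{\eps^2}\min\Big\{\sqrt Q,\frac1{\eps^2}\Big\}+\frac{Q\ln Q}{\eps^2}.
\]
Any learner that returns one of the hypotheses, or a mixture of them, needs order $Qd/\eps^2$ examples. Minimizing the norm of the empirical confusion matrix can therefore waste a factor of order $Q$. The optimal learner minimizes a relaxation of the norm and then randomizes some of its predictions. We also find the optimal dependence on $d$ for every profile of class sizes, and give a polynomial-time kernel machine that competes with the smallest surrogate confusion norm.
\end{abstract}

\section{Introduction}

When a classification problem has many classes of unequal sizes, the misclassification rate hides much of what a predictor does. Machart and Ralaivola~\cite{MR} suggested working with the \emph{confusion matrix} $\C(h)$, which lists the probabilities of predicting $q$ on class $p\neq q$, and making its operator norm small. They bounded the distance between the empirical and true confusion matrices for stable algorithms, and asked for algorithms aimed at the norm itself.

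A PAC-Bayesian bound was given in~\cite{MKR}, online and boosting procedures in~\cite{Ra,KC}, and consistent algorithms for general functions of the confusion matrix in~\cite{Na}. The generalization bounds of~\cite{MR,MKR} grow polynomially with the number $Q$ of classes. They also compare the complexity of the whole model with the size $m^*$ of the smallest class: for $e^d$ hypotheses, the bound of~\cite{MKR} has order $\sqrt{Qd/m^*}$, up to logarithms. For the misclassification rate, by contrast, $d$ is compared with the \emph{total} sample size, and the multiclass sample complexity is known up to logarithmic factors~\cite{BC,Pa}. We know of no matching upper and lower bounds for the confusion norm.

This paper provides them. With $m$ examples per class and $d\ge\sqrt Q$, the best achievable excess confusion norm has order
\begin{equation}\label{eq:rate}
Q^{-1/4}\min\Big\{\Big(\frac dm\Big)^{1/2},\Big(\frac dm\Big)^{1/4}\Big\}+\sqrt{\frac{\ln Q}{m}}
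\end{equation}
as long as this is below a constant. Learning is thus possible when every class has far fewer than $d$ examples. Learners that stay within the hypothesis family cannot beat $\min\{1,\sqrt{d/m}\}$, so no sharper analysis of such learners could give~\eqref{eq:rate}.

Our learner is allowed to overfit on a few classes. It then uses a second sample to find the labels on which its errors concentrate, and replaces some predictions of those labels by random guesses. Rescaling a few columns to lower an operator norm is an idea from Pietsch factorization~\cite{Tr09} and from the regularization of sparse random graphs~\cite{LLV}. The new point is that the norm left after this operation has a much smaller downward statistical error than the norm itself.

Section~\ref{sec:setting} describes the setting and the randomization. Section~\ref{sec:results} states and proves the upper and lower bounds. Section~\ref{sec:algos} applies them to pretrained classifiers, infinite families and kernel machines. Section~\ref{sec:conclusion} discusses what they say about the confusion norm as an objective.

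\section{Confusion Loss}\label{sec:setting}

\subsection{Notation}

The labels are $1,\dots,Q$, with $Q\ge2$. As in~\cite{MR}, we condition on the label sequence $y_1,\dots,y_n$. The inputs $X_i$ are independent, and $X_i$ follows the class-conditional distribution $D_{y_i}$. Class $p$ has $m_p\ge1$ examples, and $m^*=\min_pm_p$. For $p\ne q$, the true and empirical confusion matrices of a classifier $h$ have entries
\[
\C(h)_{pq}=\PP_{X\sim D_p}\{h(X)=q\},\qquad
\hC(h)_{pq}=\frac1{m_p}\,\#\{i:y_i=p,\ h(X_i)=q\}.
\]
Their diagonals are zero. Classifiers may be randomized, as in~\cite{MKR,Na}, and the probability then includes their randomness. A family $\HH$ consists of deterministic classifiers, and the \emph{excess} of $h$ is
\[
\|\C(h)\|-\inf_{f\in\HH}\|\C(f)\|.
\]
A learner is \emph{proper} if it outputs a member of $\HH$ or a mixture of members.

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix, and $\one$ is the all-ones vector. The order $\le$ is entrywise and $\preccurlyeq$ is the semidefinite order. The letters $A,B,E$ denote $Q\times Q$ matrices with nonnegative entries, on which the operator norm is monotone. Such a matrix is \emph{substochastic} if $A\one\le\one$. Confusion matrices are substochastic.

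\subsection{Concentrated Errors versus Scattered Errors}

If a class is always mistaken for the same label, its row of the confusion matrix has norm $1$. If it receives a uniformly random label, its row has norm less than $Q^{-1/2}$. Turning concentrated errors into scattered ones can therefore lower the norm.

For $\tau\in[0,1]^Q$, the \emph{repaired} classifier $h^\tau$ first computes $q=h(x)$. It outputs $q$ with probability $1-\tau_q$, and a uniformly random label otherwise. Put $S_\tau=\diag(\one-\tau)$ and
\[
J(A,\tau)=\|AS_\tau\|+\frac{\|\tau\|+\|A\tau\|}{\sqrt Q},\qquad
N(A)=\min_{\tau\in[0,1]^Q}J(A,\tau).
\]
Computing $N(A)$ is a convex problem.

On class $p$, the classifier $h^\tau$ guesses with probability at most $\tau_p+(\C(h)\tau)_p$. Hence
\[
\C(h^\tau)\le\C(h)S_\tau+(\tau+\C(h)\tau)\one^\top/Q.
\]
Taking norms, and trying $\tau=0$ and $\tau=\one$ in the definition of $N$, gives the following.

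\begin{proposition}\label{prop:basic}
For all $h$ and $\tau$, $\|\C(h^\tau)\|\le J(\C(h),\tau)$. The functional $N$ is monotone and $N(A)\le\|A\|$. If $A$ is substochastic, then $N(A)\le2$.
\end{proposition}

\section{Deriving Optimal Bounds on the Confusion Norm}\label{sec:results}

\subsection{Description Length and Repair}

We measure complexity as in sample compression~\cite{LW}, so that one theorem covers finite families, infinite families and kernel machines.

\begin{definition}[Description length]
An algorithm has \emph{description length} $d$ if its output is always one of $\phi_1(X_1,\dots,X_n),\phi_2(X_1,\dots,X_n),\dots$, for a list of at most $e^d$ maps fixed in advance. Each map returns a deterministic classifier and depends on a fixed set of at most $d$ coordinates.
\end{definition}

Selecting from a family of $e^d$ classifiers has description length $d$. The class sizes enter our bounds through
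\[
\nu(d)=\max\Big\{\sum_pe_p:\ e\in[0,1]^Q,\ \sum_pm_pe_p\le d\Big\}.
\]
This is the fractional number of classes that $d$ examples can fill, starting from the smallest. When all sizes equal $m$, it is $\min\{d/m,Q\}$. We set
\[
\psi(x)=\min\{x^{1/2},x^{1/4}\},\qquad \rho(d)=Q^{-1/4}\psi(\nu(d)),\qquad L=\ln(8Q/\delta),
\]
where $\delta\in(0,1)$ is the confidence parameter. The function $\psi$ is increasing and concave with $\psi(0)=0$, hence subadditive.

\begin{definition}[Repair step]\label{def:repair}
Given $A$, $\tau$ and $\eps>0$, define $g\in\mathbb R_+^Q$ and $T_\eps(A,\tau)\in[0,1]^Q$ by
\[
g=\frac{\eps\,S_\tau A^\top\one}{\|AS_\tau\|+\eps},\qquad
T_\eps(A,\tau)_q=1-\frac{1-\tau_q}{\sqrt{1+g_q}}.
\]
To \emph{repair} $h$, compute its empirical confusion matrix $A$ on an independent sample with at least $m^*$ examples per class. Take a minimizer $\tau$ of $J(A,\cdot)$ and output $h^{\hat\tau}$, where $\hat\tau=T_\eps(A,\tau)$ and $\eps=\sqrt{6L/m^*}$.
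\end{definition}

\subsection{Concentration Tools}

We use the rectangular matrix Bernstein inequality.

\begin{theorem}[\cite{Tr12}, Theorem 1.6]\label{th:bernstein}
Let $Z_i$ be independent, centered $Q\times Q$ random matrices with $\|Z_i\|\le b$. Suppose that $\|\sum_i\E Z_iZ_i^\top\|$ and $\|\sum_i\E Z_i^\top Z_i\|$ are at most $\sigma^2$. Then for $x\ge0$,
\[
\PP\Big\{\Big\|\sum_iZ_i\Big\|\ge x\Big\}\le2Q\exp\Big(-\frac{x^2}{2\sigma^2+2bx/3}\Big).
\]
\end{theorem}

We also need two scalar facts. First, if $W=\sum_i\xi_i$ with independent $\xi_i\ge0$ and $\sum_i\E\xi_i^2\le\sigma^2$, then
\begin{equation}\label{eq:lowertail}
\PP\{\E W-W>x\}\le e^{-x^2/(2\sigma^2)}\qquad(x>0).
\end{equation}
This follows from $e^{-a}\le1-a+a^2/2$ for $a\ge0$. Second, when balls are thrown independently into bins, the indicators that ball $i$ lands in bin $q$ are negatively associated~\cite{DR}. In particular, if $F_q\ge0$ is a nonincreasing function of the indicators of bin $q$, then
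\begin{equation}\label{eq:NA}
\E\prod_qF_q\le\prod_q\E F_q.
\end{equation}

\subsection{Upper and Lower Bounds}

\begin{theorem}[Upper bound]\label{th:upper}
Assume $m^*\ge3L$. Let $h$ be the output of an algorithm with description length $d$, and let $h^{\hat\tau}$ be its repair. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:gen}
\|\C(h^{\hat\tau})\|\le N(\hC(h))+18\rho(d)+29\sqrt{L/m^*}.
\end{equation}
If the algorithm always satisfies $N(\hC(h))\le\inf_{f\in\HH}N(\hC(f))$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:oracle}
\|\C(h^{\hat\tau})\|\le\inf_{f\in\HH}\|\C(f)\|+18\rho(d)+36\sqrt{L/m^*}.
\end{equation}
\end{theorem}

\begin{proof}[Sketch]
The full proof is in Section~\ref{sec:proofupper}. It has three steps.
\begin{enumerate}
\item \textbf{Duality.} The value $N(\C(h))$ has a dual certificate whose variance is $O(Q^{-1/2})$. For the operator norm this variance can be of order one.
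\item \textbf{Union bound.} It is therefore very unlikely that $N(\hC(h))$ is much smaller than $N(\C(h))$. This is the only estimate that must hold for all descriptions.
\item \textbf{Repair.} The remaining estimates each concern a single classifier, so they do not involve $d$.
\end{enumerate}
\end{proof}

\begin{theorem}[Lower bounds]\label{th:lower}
There is a universal $c>0$ with the following property. Let $Q\ge16$ and $d\ge1$ be integers, and fix the class sizes. In each case below there is a family $\HH$ with $|\HH|\le e^d$ such that every learner of the stated kind, on some distribution, has at least the stated excess with probability at least $1/7$.
\begin{enumerate}
\item[(a)] Arbitrary learners: $c\,\rho(d)$.
\item[(b)] Arbitrary learners, if $d\ge\sqrt Q$ and all sizes equal $m$: $c\min\{1,\sqrt{(\ln Q)/m}\}$.
\item[(c)] Proper learners: $c\min\{1,\sqrt{d/m^*}\}$.
\end{enumerate}
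\end{theorem}

For the upper bound on a finite family, split each class in two, minimize $N(\hC(\cdot))$ over $\HH$ on one half, and repair on the other. Solving for the sample size in both theorems gives our main conclusion.

\begin{corollary}[Sample complexity]\label{cor:main}
Let $Q\ge16$ and $d\ge\sqrt Q$, and let $\eps$ be below a universal constant. Consider the least total size $n=Qm$ such that every family of at most $e^d$ classifiers can be learned, under every distribution, to excess $\eps$ with probability $9/10$. Then
\[
n=\Theta\Big(\frac{d}{\eps^2}\min\Big\{\sqrt Q,\frac1{\eps^2}\Big\}+\frac{Q\ln Q}{\eps^2}\Big).
\]
Proper learners need $n=\Omega(Qd/\eps^2)$.
\end{corollary}

\begin{remark}
For fixed $\eps$ and $d\ge Q\ln Q$, the optimal sample size has order $d$, as for the misclassification rate, while proper learners need order $Qd$. The condition $d\ge Q\ln Q$ is mild for models with separate parameters for each class.
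\end{remark}

\begin{remark}
It is argued in~\cite{MR} that the smallest class must dictate the rate. Theorem~\ref{th:lower}(c) confirms this for proper learners. In general, once $d\ge m^*$, the price of complexity is $(\nu(d)/Q)^{1/4}$, the fourth root of the fraction of classes that $d$ examples can fill. For instance, if $m_p=pm^*$ and $m^*\le d\le n$, it has order $(d/n)^{1/8}$.
\end{remark}

\subsection{Proof of Theorem~\ref{th:upper}}\label{sec:proofupper}

\paragraph{Step 1: duality.}
A \emph{certificate} is a quadruple $\chi=(u,v,y,z)$ of nonnegative vectors with $\|u\|,\|v\|\le1$ and $\|y\|,\|z\|\le Q^{-1/2}$. Its value and its variance are
\[
\val_A(\chi)=\sum_q\min\big\{v_q(A^\top u)_q,\ y_q+(A^\top z)_q\big\},\qquad
V_A(u,v)=\sum_{p,q}u_p^2A_{pq}v_q^2.
\]
Let
\[
G(\tau,\chi)=u^\top AS_\tau v+\langle\tau,y+A^\top z\rangle.
\]
Then $\max_\chi G=J(A,\tau)$ and $\min_\tau G=\val_A(\chi)$. Hence $\val_A(\chi)\le N(A)$ for every certificate.

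\begin{lemma}\label{lem:dual}
Let $A$ be substochastic.
\begin{enumerate}
\item[(i)] Some certificate has $\val_A(\chi)=N(A)$ and $V_A(u,v)\le4/\sqrt Q$.
\item[(ii)] For each $\eps>0$, some certificate has $\val_A(\chi)\ge N(A)-3\eps$ and $\|v\|_\infty\le1/(\eps\sqrt Q)$. In particular $V_A(u,v)\le1/(\eps^2Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $\eta>0$ and consider $G(\tau,\chi)-\frac\eta2(\|u\|^2+\|v\|^2)$. This function is continuous and affine in $\tau$. It is concave in the variables $(u_p^2),(v_q^2),y,z$, because $(a,b)\mapsto\sqrt{ab}$ is concave and $AS_\tau\ge0$. These variables range over a compact convex set, so the minimax theorem provides a saddle point $(\tau,\chi)$. The penalty lies in $[0,\eta]$, so $\val_A(\chi)\ge N(A)-\eta$.

We now bound the variance of $\chi$, assuming $(u,v)\ne0$. Write $\lambda=\|AS_\tau\|$, $a=A^\top u$ and $b=A^\top z$. The pair $(u,v)$ maximizes $u^\top AS_\tau v-\frac\eta2(\|u\|^2+\|v\|^2)$, whose maximum is $(\lambda-\eta)_+$. A nonzero maximizer requires $\lambda\ge\eta$, $\|u\|=\|v\|$ and $u^\top AS_\tau v=\lambda\|u\|\|v\|$. Thus $u,v$ are top singular vectors of equal length, and
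\[
(1-\tau_q)a_q=\lambda v_q\qquad\text{for all }q.
\]
If $v_q>0$ then $\tau_q<1$, and optimality of $\tau$ gives $v_qa_q\le y_q+b_q$. We split these columns into two groups.

If $y_q\ge b_q$, column $q$ contributes at most $v_q^2a_q\le2v_qy_q$ to the variance. These contributions total at most $2\|v\|\|y\|\le2/\sqrt Q$.

If $y_q<b_q$, then
\[
\lambda v_q^2=(1-\tau_q)v_qa_q\le2(1-\tau_q)b_q\le2\|S_\tau A^\top z\|\le2\lambda/\sqrt Q.
\]
Since $\sum_{p,q}u_p^2A_{pq}\le1$, these columns also contribute at most $2/\sqrt Q$. Letting $\eta\to0$ along a convergent subsequence proves (i).

(ii) Take a certificate of value $N(A)$. Keep $y,z$ and put
\[
\tilde u=\frac{u+\eps\sqrt Q\,z}{1+\eps},\qquad
\tilde v_q=\min\Big\{v_q,\frac1{\eps\sqrt Q}\Big\}.
\]
Let $t_q$ be the $q$th term of the old value. If $\tilde v_q=v_q$, the new term is at least $t_q/(1+\eps)$. Otherwise it is at least $(A^\top z)_q/(1+\eps)\ge(t_q-y_q)/(1+\eps)$. The second case occurs for at most $\eps^2Q$ indices, and their $y_q$ sum to at most $\eps$ by Cauchy--Schwarz. The new value is therefore at least $(N(A)-\eps)/(1+\eps)\ge N(A)-3\eps$, using $N(A)\le2$. \qed
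\end{proof}

Part (ii) shows that changing a few rows has little effect on $N$.

\begin{lemma}\label{lem:rows}
If $A$ is substochastic and $A\le B+E$, then
\[
N(A)\le N(B)+5Q^{-1/4}\|E\one\|^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $\eps^2=\|E\one\|/\sqrt Q$. By Proposition~\ref{prop:basic} we may assume $0<\eps\le1$. The certificate of Lemma~\ref{lem:dual}(ii) satisfies
\[
\val_A(\chi)-\val_B(\chi)\le u^\top Ev+z^\top E\one\le\frac{\|E\one\|}{\eps\sqrt Q}+\frac{\|E\one\|}{\sqrt Q}\le2\eps.
\]
Hence $N(B)\ge\val_B(\chi)\ge N(A)-5\eps$. \qed
\end{proof}

\paragraph{Step 2: union bound.}
We first treat a single classifier.

\begin{lemma}\label{lem:tail}
Fix a deterministic classifier and a set of classes, each of size at least $m$. Let $A$ and $\hat A$ be its true and empirical confusion matrices, with all other rows set to zero. For $t>0$, with probability at least $1-2e^{-t}$,
\[
N(A)\le N(\hat A)+6Q^{-1/4}\psi(t/m)+6/\sqrt m.
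\]
\end{lemma}

\begin{proof}
Fix nonnegative $u,v$ of norm at most one, and put
\[
W_q=v_q(\hat A^\top u)_q,\qquad\Delta(u,v)=\sum_q(\E W_q-W_q)_+.
\]
Inequality~\eqref{eq:lowertail} applies to $W_q$ with $\sigma_q^2=v_q^2\sum_pu_p^2A_{pq}/m$. Thus, for $\theta>0$,
\[
\E e^{\theta(\E W_q-W_q)_+}\le1+\theta\int_0^\infty e^{\theta x-x^2/(2\sigma_q^2)}\,dx
\le\exp\big(\sqrt{2\pi}\,\theta\sigma_q+\theta^2\sigma_q^2/2\big).
\]
By~\eqref{eq:NA}, with examples as balls and predicted labels as bins, these bounds can be multiplied over $q$. We have $\sum_q\sigma_q^2=V_A(u,v)/m$, and $\sum_q\sigma_q\le m^{-1/2}$ by Cauchy--Schwarz. Markov's inequality, optimized in $\theta$, shows that with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:delta}
\Delta(u,v)\le\sqrt{2\pi/m}+\sqrt{2tV_A(u,v)/m}.
\end{equation}

For any certificate,
\[
N(\hat A)\ge\val_{\hat A}(\chi)\ge\val_A(\chi)-\Delta(u,v)-\Delta(\sqrt Q\,z,\one/\sqrt Q).
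\]
The last pair has variance at most $1/Q$. So for a certificate chosen from $A$ alone, with probability at least $1-2e^{-t}$,
\[
\val_A(\chi)\le N(\hat A)+6/\sqrt m+\sqrt{2t/m}\,\big(V_A(u,v)^{1/2}+Q^{-1/2}\big).
\]
If $t\le m$, use Lemma~\ref{lem:dual}(i). The last term is then at most $3\sqrt2\,Q^{-1/4}\sqrt{t/m}$.

If $t>m$, put $\eps=(t/(mQ))^{1/4}$, which we may assume is at most $1$, and use Lemma~\ref{lem:dual}(ii). The last term and the loss in value total at most $\sqrt2\eps+\sqrt2\eps^2+3\eps\le6\eps$. \qed
\end{proof}

\begin{lemma}\label{lem:uniform}
With probability at least $1-2e^{-L}$, the output $h$ of an algorithm with description length $d$ satisfies
\[
N(\C(h))\le N(\hC(h))+18\rho(d)+12\sqrt{L/m^*}.
\]
\end{lemma}

\begin{proof}
Write $\nu=\nu(d)$ and $j=\lfloor\nu\rfloor$. If $j=Q$, then $\rho(d)=1$ and there is nothing to prove. Otherwise set aside the $j$ smallest classes, and let $m$ be the smallest remaining size. If $j=0$, then $d/m=\nu$. If $j\ge1$, the $j+1$ smallest sizes total more than $d$, so $d/m<j+1\le2\nu$. In both cases $\psi(d/m)\le2^{1/4}\psi(\nu)$.

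Fix one map in the list, and condition on the at most $d$ inputs that it reads. Its output $f$ is now a fixed classifier. Let $\hC^\circ$ be the empirical confusion matrix of $f$ after those inputs have been replaced by independent copies.

By Lemma~\ref{lem:rows}, zeroing the $j$ rows of $\C(f)$ that were set aside lowers $N$ by at most $5(j/Q)^{1/4}\le5\rho(d)$. Apply Lemma~\ref{lem:tail} to the other rows, with $t=d+L$, and use the subadditivity of $\psi$ and the monotonicity of $N$. With probability at least $1-2e^{-d-L}$,
\[
N(\C(f))\le N(\hC^\circ)+(5+6\cdot2^{1/4})\rho(d)+12\sqrt{L/m^*}.
\]

Finally, $\hC^\circ\le\hC(f)+E$, where $E$ is the contribution of the copies. Its row sums $e=E\one$ satisfy $e\le\one$ and $\sum_pm_pe_p\le d$. Hence $\|e\|\le\min\{\nu,\sqrt\nu\}=\psi(\nu)^2$, and Lemma~\ref{lem:rows} gives $N(\hC^\circ)\le N(\hC(f))+5\rho(d)$. A union bound over the list finishes the proof. \qed
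\end{proof}

\paragraph{Step 3: repair.}
A column with a large sum cannot be estimated well in Euclidean norm, so we use a weighted notion of approximation. Say that $B$ is \emph{$\eps$-close to} $A$ if
\[
\|(B-A)x\|^2\le\eps^2\sum_q\big(1+(A^\top\one)_q\big)x_q^2\qquad\text{for all }x\in\mathbb R^Q.
\]
The next lemma allows general loss vectors, for use in Section~\ref{sec:algos}.

\begin{lemma}\label{lem:close}
Let $m^*\ge3L$ and $M\ge1$, and let $\ell(x,p)\in\mathbb R_+^Q$ satisfy $\|\ell(X,p)\|_1\le M$ almost surely under $D_p$. Let the $p$th rows of $A$ and $\hat A$ be the true and empirical means of $\ell(\cdot,p)$ on class $p$. With probability at least $1-\delta/4$, $\hat A$ is $M\sqrt{3L/m^*}$-close to $A$.

For the confusion matrices of a fixed classifier we may take $M=1$. In that case, outside a further event of probability $\delta/8$, $A$ is also $\sqrt{6L/m^*}$-close to $\hat A$.
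\end{lemma}

\begin{proof}
Let $s=A^\top\one$ and $P=\diag(\one+s)^{-1/2}$. Then $(\hat A-A)P=\sum_iZ_i$, with one independent centered term per example. Each $Z_i$ has a single nonzero row, and $\|Z_i\|\le\sqrt2M/m^*$. The matrix $\sum_i\E Z_iZ_i^\top$ is diagonal, with entries at most $M^2/m^*$. Since $\ell\ell^\top\preccurlyeq\|\ell\|_1\diag(\ell)$,
\[
\sum_i\E Z_i^\top Z_i\preccurlyeq\frac M{m^*}P\diag(s)P\preccurlyeq\frac{M^2}{m^*}I.
\]
Theorem~\ref{th:bernstein} with $x=M\sqrt{3L/m^*}\le M$ bounds the failure probability by $2Qe^{-L}=\delta/4$.

For the second claim let $\hat s=\hat A^\top\one$. By~\eqref{eq:lowertail}, except with probability $Qe^{-L}=\delta/8$, every $q$ has
\[
\hat s_q\ge s_q-\sqrt{2s_qL/m^*}\ge s_q/2-L/m^*.
\]
Then $1+s_q\le2(1+\hat s_q)$, and the claim follows from the first part. \qed
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $B$ be $\eps$-close to $A$. Let $\tau\in[0,1]^Q$ and $\lambda=\|AS_\tau\|$, and let $g$ be as in Definition~\ref{def:repair}.
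\begin{enumerate}
\item[(i)] $\|g\|\le\eps\sqrt Q$ and $S_\tau B^\top BS_\tau\preccurlyeq(\lambda+\eps)^2\diag(\one+g)$.
\item[(ii)] If $A$ is substochastic and $\tau$ minimizes $J(A,\cdot)$, then
\[
J(B,T_\eps(A,\tau))\le N(A)+4\eps.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The bound on $g$ follows from $\|S_\tau A^\top\one\|\le\lambda\sqrt Q$. For $x\in\mathbb R^Q$, put $a^2=\sum_q(1+(S_\tau A^\top\one)_q)x_q^2$. Closeness and Cauchy--Schwarz give
\[
\|BS_\tau x\|^2\le(\lambda\|x\|+\eps a)^2\le(\lambda+\eps)(\lambda\|x\|^2+\eps a^2)=(\lambda+\eps)^2\sum_q(1+g_q)x_q^2.
\]

(ii) Let $\tau'=T_\eps(A,\tau)$. By (i), $\|BS_{\tau'}\|\le\lambda+\eps$. We have $\tau'-\tau=S_\tau x$ with $x_q=1-(1+g_q)^{-1/2}\in[0,g_q/2]$. Thus
\[
\|\tau'-\tau\|+\|A(\tau'-\tau)\|\le(1+\lambda)\eps\sqrt Q/2.
\]
Closeness also gives $\|(B-A)\tau'\|\le\eps\sqrt{2Q}$, because the entries of $A$ total at most $Q$. Since $\lambda\le N(A)\le2$,
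\[
J(B,\tau')\le J(A,\tau)+(1+3/2+\sqrt2)\eps\le N(A)+4\eps.
\]
\qed
\end{proof}

We can now finish. Condition on $h$, and let $\hC'$ be its empirical confusion matrix on the second sample. On the events of Lemma~\ref{lem:close}, apply Lemma~\ref{lem:transfer}(ii) first with $(A,B)=(\hC',\C(h))$ and then with $(A,B)=(\C(h),\hC')$. With probability at least $1-3\delta/8$,
\begin{equation}\label{eq:repair}
\|\C(h^{\hat\tau})\|\le J(\C(h),\hat\tau)\le N(\hC')+4\sqrt{6L/m^*}\le N(\C(h))+17\sqrt{L/m^*}.
\end{equation}
Since $2e^{-L}\le\delta/8$, Lemma~\ref{lem:uniform} now gives~\eqref{eq:gen}.

For~\eqref{eq:oracle}, fix $f\in\HH$ whose confusion norm is within $(7-4\sqrt3)\sqrt{L/m^*}$ of the infimum. By Lemmas~\ref{lem:close} and~\ref{lem:transfer}(ii), with probability at least $1-\delta/4$,
\[
N(\hC(h))\le N(\hC(f))\le\|\C(f)\|+4\sqrt{3L/m^*}.
\]
Substituting into~\eqref{eq:gen} completes the proof. \qed

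\subsection{Proof of Theorem~\ref{th:lower}}

In all three constructions, each class has a \emph{private} point that every member of $\HH$ labels correctly. It carries whatever mass of the class is not assigned elsewhere. Every input also has an extra coordinate, uniform on $[0,1]$ and independent of the rest. We can therefore describe members of $\HH$ as randomized, although they are deterministic.

Parts (a) and (c) use Assouad's argument (see~\cite{Ts}) in the following form. The distribution depends on a vector $\theta$ of signs. A given sign $\theta_b$ affects only one class, of size $m$ say. With probability at most $1/K$, an example of that class reveals a sign that equals $\theta_b$ with probability $(1+\gamma)/2$. Suppose that
\begin{equation}\label{eq:assouad}
\gamma\le1/2\qquad\text{and}\qquad m\gamma^2/K\le1/6.
\end{equation}
Flipping $\theta_b$ then changes the law of the sample by a Kullback--Leibler divergence of at most $(m/K)\gamma\ln\frac{1+\gamma}{1-\gamma}\le1/2$, and so by at most $1/2$ in total variation. For uniform $\theta$, every statistic $U_b\in[-1,1]$ therefore has $\E[1+\theta_bU_b]\ge1/2$. Any weighted average $\err$ of such quantities lies in $[0,2]$ and has mean at least $1/2$. Hence, for some $\theta$,
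\begin{equation}\label{eq:err}
\PP\{\err\ge1/4\}\ge1/7.
\end{equation}

\paragraph{Part (a): the construction.}
A few small classes will hide among the inputs of many other classes, so that scattering their errors is costly. Write $\nu=\nu(d)$ and set
\[
k=\min\{\max\{1,\lfloor\nu\rfloor\},\lfloor Q/16\rfloor\},\quad
s=\big\lfloor\sqrt{Q/(16k)}\big\rfloor,\quad
\gamma=\sqrt{\min\{\nu,1\}/6}.
\]
Call the $k$ smallest classes \emph{hidden}, and index them by $i$. To each attach $s$ \emph{host} classes $(i,j)$. The remaining $F=Q-k-ks\ge14ks^2$ classes are \emph{fillers}. Put $K_1=d$ if $\nu<1$, and $K_i=m_i$ otherwise. There is one unknown sign $\theta_{ib}$ for each $i$ and each $b\le K_i$. This makes at most $d$ signs, and~\eqref{eq:assouad} holds for each.

The \emph{contested} points are the tuples $(i,j,b,\sigma)$ with $\sigma=\pm1$. The parameters $\alpha,\beta,\zeta\in(0,1]$ are chosen below.
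\begin{itemize}
\item Hidden class $i$ puts mass $\alpha$ on the contested points with first coordinate $i$. There $j$ and $b$ are uniform, and $\sigma=\theta_{ib}$ with probability $(1+\gamma)/2$.
\item Host $(i,j)$ puts mass $\beta$ uniformly on the points $(i,j,b,\sigma)$.
\item If $\sigma=-\theta_{ib}$, the classifier $f_\theta$ predicts the host $(i,j)$. Otherwise it predicts $i$ with probability $\zeta$, and a uniform filler with probability $1-\zeta$.
\end{itemize}
Let $\HH=\{f_\theta\}$. Under the distribution indexed by $\theta$, the nonzero entries of $A=\C(f_\theta)$ are, for fillers $q$,
\begin{align*}
A_{i,(i,j)}&=\frac{\alpha(1-\gamma)}{2s},& A_{i,q}&=\frac{\alpha(1+\gamma)(1-\zeta)}{2F},\\
A_{(i,j),i}&=\frac{\beta\zeta}2,& A_{(i,j),q}&=\frac{\beta(1-\zeta)}{2F}.
\end{align*}

\paragraph{Part (a): the singular vectors.}
For $r>0$, define
\[
v_1=1+r(1+\gamma),\qquad v_2=\frac{1+r}r,\qquad\xi=\frac{r^2(1-\gamma)}{1+r}.
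\]
The quantity $\xi(v_1+F/(kv_1))$ tends to $0$ as $r\to0$ and to infinity as $r\to\infty$. Choose $r$ so that it equals $s$, and put $\zeta=\xi v_1/s$. Then $1-\zeta=\xi F/(ksv_1)>0$. Moreover,
\[
\frac{r^2}{3(1+r)^2}\le\frac\xi{v_1}\le\frac{ks}F\le\frac1{14},
\]
so $r\le1$.

Let $v$ equal $v_1$ on hidden classes, $v_2$ on hosts and $1$ on fillers, and let $u=Av$. The vector $u$ vanishes on fillers. Its value $u_1$ on hidden classes is a positive multiple of $\alpha$, and its value $u_2$ on hosts is a positive multiple of $\beta$. We can therefore choose $\alpha,\beta$ with
\[
\max\{\alpha,\beta\}=1\qquad\text{and}\qquad\alpha u_1=rs\beta u_2.
\]
Put $w=\beta u_2/2$. The entries of $A^\top u$ on hosts, hidden classes and fillers are, respectively,
\[
wr(1-\gamma),\qquad ws\zeta,\qquad w(1-\zeta)ksv_1/F.
\]
In other words, $A^\top Av=w\xi v$. A strictly positive eigenvector of a nonnegative matrix belongs to its spectral radius. Hence $\|A\|=u^\top Av/(\|u\|\|v\|)$, and every classifier $h$ satisfies
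\begin{equation}\label{eq:linear}
\|\C(h)\|\ge\|A\|\,\frac{u^\top\C(h)v}{u^\top Av}.
\end{equation}

\paragraph{Part (a): the cost of not knowing $\theta$.}
The quantity $u^\top\C(h)v$ is a cost-sensitive risk, in which predicting $q$ on class $p\ne q$ costs $u_pv_q$. At the point $(i,j,b,\sigma)$, in units of $w/K_i$, the possible predictions contribute as follows.
\[
\begin{array}{l|c|c}
\text{prediction}&\sigma=\theta_{ib}&\sigma=-\theta_{ib}\\\hline
\text{host }(i,j)&v_1+\gamma&\ 1+r(1-\gamma)-\gamma\ \\
\text{hidden class }i&v_1&v_1\\
\text{a filler}&v_1&1+r(1-\gamma)\\
\text{any other label}\ &\ \ge v_1\ &\ge1+r(1-\gamma)
\end{array}
\]
So $f_\theta$ is optimal at every point, and $u^\top Av=wks(2+2r-\gamma)\le4wks$.

Let $a_{ijb}(\sigma)$ be the probability that the learned classifier $h$ predicts $(i,j)$ at $(i,j,b,\sigma)$. Let $\err$ be the average of $1+a_{ijb}(\theta_{ib})-a_{ijb}(-\theta_{ib})$, first over $b$ and then over $i,j$. The table gives
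\[
u^\top\C(h)v\ge u^\top Av+\gamma wks\err.
\]
By~\eqref{eq:err} and~\eqref{eq:linear}, for some $\theta$ the excess is at least $\gamma\|A\|/16$ with probability at least $1/7$.

It remains to bound $\|A\|$ from below. If $\alpha=1$, a hidden row has norm at least $1/(4\sqrt s)$. If $\beta=1$, then $\|A\|\ge\|A\one\|/\sqrt Q\ge\frac12\sqrt{ks/Q}$. Since $\frac18\sqrt{Q/k}\le s\le\frac14\sqrt{Q/k}$, both cases give $\|A\|\ge\frac16(k/Q)^{1/4}$. Finally $k\ge\max\{\nu,1\}/32$, so $\gamma\|A\|$ is at least a constant times $\rho(d)$.

\paragraph{Part (b).}
For bounded $Q$ the claim follows from (a), so we take $Q$ large. All limits below are uniform in $m$ and in the learner. Put $\gamma^2=\min\{1/4,(\ln Q)/(64m)\}$.

Group the classes into pairs $(j,+),(j,-)$, where pair $j$ shares a point $x_j$. If $Q$ is odd, use one triple as well. Its three classes each put mass $3/8$ on a shared point, where all members of $\HH$ predict uniformly among the three. This block has norm $1/4$, and its three row sums total at least $3/4$ for any classifier.

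Pair $j$ has a parameter $\theta_j\in\{0,+1,-1\}$. Class $(j,\sigma)$ puts mass $(1+\gamma\sigma\theta_j)/2$ on $x_j$, and $f_\theta$ predicts $(j,\sigma)$ there with that same probability. Then $\|\C(f_\theta)\|\le1/4$. Call $\theta$ \emph{sparse} if it has at most $2Q^{1/3}$ nonzero entries, and let $\HH=\{f_\theta:\theta\text{ sparse}\}$. For large $Q$, $\ln|\HH|\le2Q^{1/3}\ln(Q+1)\le d$.

Let $a_{j\sigma}$ be the probability that the learned classifier $h$ predicts $(j,\sigma)$ at $x_j$, and put $t_j=1-a_{j+}-a_{j-}\ge0$. Say that the learner \emph{succeeds} if $\theta$ is sparse and $\|\C(h)\|<1/4+\gamma/64$. For sparse $\theta$,
\[
\|\C(h)\|\ge\frac{\one^\top\C(h)\one}Q\ge\frac14+\frac{\sum_jt_j-2\gamma Q^{1/3}}{2Q}.
\]
For large $Q$, success thus forces $\sum_jt_j<\gamma Q/16$, so fewer than $Q/8$ pairs have $t_j\ge\gamma/2$. Every other pair has an \emph{exposed} sign $\sigma$, meaning that $a_{j,-\sigma}>1/2-\gamma/4$. If $\theta_j$ is an exposed sign, then an entry of $\C(h)$ is at least
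\[
\frac{1+\gamma}2\Big(\frac12-\frac\gamma4\Big)\ge\frac14+\frac\gamma{16},
\]
and the learner does not succeed.

Now draw the $\theta_j$ independently, giving each of $\pm1$ probability $Q^{-2/3}$. Then $\theta$ is sparse with probability tending to one. Let $\Lambda_{j\sigma}$ be the likelihood ratio of $\theta_j=\sigma$ against $\theta_j=0$. Given $\theta$, its logarithm is a sum of $2m$ independent terms. Each term takes the values $\ln(1\pm\gamma)$ with probabilities within $\gamma/2$ of $1/2$. So the absolute value of the mean of $\ln\Lambda_{j\sigma}$ and its variance are both at most $4m\gamma^2\le(\ln Q)/16$. By Chebyshev's inequality,
\[
\PP\{\Lambda_{j\sigma}\notin[Q^{-1/8},Q^{1/8}]\}\le16/\ln Q.
\]
By Markov's inequality, with probability tending to one at least $Q/4$ pairs have both ratios in this interval. For these pairs, each sign has posterior probability at least $Q^{-2/3}Q^{-1/4}=Q^{-11/12}$.

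Condition on such a sample and on the learner's output. The $\theta_j$ remain independent. Success requires that at least $Q/8$ of these pairs have an exposed sign, and that none of those signs is the true one. Its conditional probability is at most $(1-Q^{-11/12})^{Q/8}$, which tends to zero. Hence, for some sparse $\theta$, the excess is at least $\gamma/64$ with probability at least $1/7$.

\paragraph{Part (c).}
Let class $1$ be the smallest, and put $\gamma^2=\min\{1,d/m^*\}/6$. Consider the points $(b,\sigma)$ with $b\le d$ and $\sigma=\pm1$. In class $1$, $b$ is uniform and $\sigma=\theta_b$ with probability $(1+\gamma)/2$. Class $2$ spreads mass $1-\gamma$ uniformly over these points. The classifier $f_\theta$ predicts $1$ if $\sigma=\theta_b$ and $2$ otherwise, so $\|\C(f_\theta)\|=(1-\gamma)/2$.

At $(b,\sigma)$, a mixture $h$ of such classifiers predicts $1$ with some probability $a_b(\sigma)$, and predicts $2$ otherwise. Let $\err$ be the average over $b$ of $1-a_b(\theta_b)+a_b(-\theta_b)$. Then
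\[
\|\C(h)\|\ge\frac{(1-\gamma)\C(h)_{12}+\C(h)_{21}}{2-\gamma}
=\frac{1-\gamma}2+\frac{\gamma(1-\gamma)}{2(2-\gamma)}\err.
\]
The excess is at least $\gamma\err/6$, and~\eqref{eq:err} completes the proof. \qed

\section{Analysis of Learning Algorithms}\label{sec:algos}

We now apply these results beyond finite families. Throughout, $m^*\ge3L$.

\subsection{Pretrained Classifiers}

It is shown in~\cite{MR} that a small confusion norm implies a small risk. The converse fails when $Q$ is large. A classifier that sends a fraction $e$ of every other class to label $1$ has confusion norm $e\sqrt{Q-1}$. Repair restores the converse, however the classifier was trained.

\begin{corollary}
Let $h$ be a fixed deterministic classifier, with error rate $e_p$ on class $p$. With probability at least $1-\delta$,
\[
\|\C(h^{\hat\tau})\|\le\min\Big\{\|\C(h)\|,\ 5\Big(\frac1Q\sum_pe_p^2\Big)^{1/4}\Big\}+17\sqrt{L/m^*}.
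\]
\end{corollary}

\begin{proof}
Use~\eqref{eq:repair}. Bound $N(\C(h))$ by Proposition~\ref{prop:basic}, and by Lemma~\ref{lem:rows} with $B=0$ and $E=\C(h)$. \qed
\end{proof}

\subsection{Families of Finite DS Dimension}

The DS dimension $d_{\rm DS}$ characterizes multiclass learnability~\cite{BC}. A family of finite DS dimension has a sample compression scheme of size $O(d_{\rm DS}\ln n)$~\cite[Theorem~2]{Pa}; see~\cite{DMY} for the earlier connection between learning and compression. This means that, given $n$ points labeled by a member of $\HH$, a fixed rule reconstructs a classifier that agrees with all $n$ labels from that many labeled points and extra bits.

Choose $f\in\HH$ minimizing $N(\hC(f))$, and compress the sample $(X_i,f(X_i))$. The reconstructed classifier $h$ has $\hC(h)=\hC(f)$. Its description consists of the retained positions, their labels and the extra bits. Theorem~\ref{th:upper} gives the following.

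\begin{corollary}
Every family of finite DS dimension has a learner that satisfies~\eqref{eq:oracle} with $d=O(d_{\rm DS}\ln n\,\ln(nQ))$.
\end{corollary}

\subsection{Kernel Machines}

Consider score functions $w=(w_1,\dots,w_Q)$ in a reproducing kernel Hilbert space whose kernel satisfies $k(x,x)\le\kappa^2$. Fix $\gamma\in(0,1)$, and use the rescaled Weston--Watkins loss~\cite{WW}
\[
\ell_q(w,x,p)=\frac{\big(1-w_p(x)+w_q(x)\big)_+}{1-\gamma}\quad(q\ne p),\qquad\ell_p(w,x,p)=0.
\]
Let $\C_\ell(w)$ and $\hC_\ell(w)$ have as $p$th rows the true and empirical means of this loss vector on class $p$. The algorithm has three stages.

\begin{enumerate}
\item For each $\lambda\in\{1/m^*,2/m^*,\dots,2\}$, minimize $\lambda+(1+\lambda)\|g\|/(2\sqrt Q)$ over $w$, $A$ and $g\ge0$, subject to
\[
\sum_q\|w_q\|_k^2\le R^2,\qquad A\ge\hC_\ell(w),\qquad A^\top A\preccurlyeq\lambda^2\diag(\one+g).
\]
Keep the best solution.
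\item Collect the pairs $(i,q)$ with $w_{y_i}(X_i)-w_q(X_i)\ge\gamma$. Run the kernel perceptron until it finds $w'$ with $w'_{y_i}(X_i)>w'_q(X_i)$ for all of them. Let $h(x)=\arg\max_qw'_q(x)$, with ties broken by a fixed rule.
\item Repair $h$ on the second sample.
\end{enumerate}

By the representer theorem and a Schur complement, each problem in the first stage is a semidefinite program of polynomial size. The second stage is the classical conversion of margin into compression~\cite{GHS}.

\begin{theorem}\label{th:kernel}
Let $d=2R^2\kappa^2\gamma^{-2}\ln(nQ+1)$. Fix any $w^*$ with $\sum_q\|w^*_q\|_k^2\le R^2$ whose loss vector has $\ell_1$ norm at most $M$ almost surely, where $M\ge1$. With probability at least $1-\delta$,
\[
\|\C(h^{\hat\tau})\|\le\|\C_\ell(w^*)\|+18\rho(d)+35M\sqrt{L/m^*}.
\]
\end{theorem}

\begin{proof}
The perceptron constraints are linear functionals of norm at most $\sqrt2\kappa$, and $w$ satisfies them with margin $\gamma$. By Novikoff's bound~\cite{No}, the perceptron makes at most $2R^2\kappa^2/\gamma^2$ updates. Each update is specified by a pair $(i,q)$, so the first two stages have description length $d$.

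If $h(X_i)=q\ne y_i$, then $(i,q)$ was not collected, so $\ell_q(w,X_i,y_i)\ge1$. Thus $\hC(h)\le\hC_\ell(w)\le A$. Take $\tau_q=1-(1+g_q)^{-1/2}$. Then $\|\tau\|\le\|g\|/2$, and the semidefinite constraint gives $\|AS_\tau\|\le\lambda$ and $\|A\tau\|\le\lambda\|g\|/2$. Hence $N(\hC(h))$ is at most the optimal value of the first stage.

Put $\lambda^*=\|\C_\ell(w^*)\|$ and $\eps=M\sqrt{3L/m^*}$. We claim that, with probability at least $1-\delta/4$,
\[
N(\hC(h))\le\lambda^*+\tfrac52\eps+1/m^*.
\]
If $\lambda^*+\eps\ge2$, this follows from Proposition~\ref{prop:basic}. Otherwise round $\lambda^*+\eps$ up to a grid value $\lambda$. Lemmas~\ref{lem:close} and~\ref{lem:transfer}(i), with $\tau=0$, show that $w^*$ and $A=\hC_\ell(w^*)$ are feasible for some $g$ with $\|g\|\le\eps\sqrt Q$. This proves the claim. Substituting it into~\eqref{eq:gen} gives the theorem. \qed
\end{proof}

Suppose that the classes have equal size $m$ and that $R^2=QR_0^2$, so that a typical score function may have norm $R_0$. Then
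\[
\rho(d)\le\Big(\frac{2R_0^2\kappa^2\ln(nQ+1)}{\gamma^2m}\Big)^{1/4}.
\]
The error terms then involve $Q$ only through logarithms and through the loss bound $M$ of the comparator.

\section{Discussion and Conclusion}\label{sec:conclusion}

We have determined, up to universal constants, the sample complexity of learning with the confusion norm for $e^d$ hypotheses, $d\ge\sqrt Q$, and classes of equal size. The price of model complexity is determined for all class sizes. At a fixed accuracy, a large model needs no more examples, up to a constant factor, than it does for the misclassification rate. Reaching this requires leaving the hypothesis family.

The result also clarifies the objective. The optimal learner gains because the operator norm charges little for guessing at random on a small fraction of the labels. When $Q$ is large, a small confusion norm therefore rules out systematic confusions, but it does not ensure that every class is recognized.

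Some questions remain. Our lower bounds concern the hardest family of a given size: which combinatorial property gives the rate for a particular family? The term $\sqrt{(\ln Q)/m^*}$ is shown to be necessary only for equal class sizes and $d\ge\sqrt Q$: what replaces it otherwise? Finally, our algorithms are analyzed through compression. Can the same rates be reached by an algorithm that is confusion stable in the sense of~\cite{MR}?

\end{document}
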